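\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\title{\bf An information inequality for scalar linear processes and the determination of a structural break without mean reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares methods for structural breaks need the observed information $Q$ to be comparable with a deterministic matrix. This is usually deduced from mean reversion. We show that for scalar linear processes no stability is required. Any $p$ causal filters of one Gaussian white noise, started from rest, satisfy $\E\det Q\ge\det\E Q$ at every sample size, with equality for complex noise. For scalar linear feedback models started from rest and driven by independent log-concave sub-Gaussian errors, we deduce that least squares attains the Cram\'er--Rao scale and that the Gaussian likelihood-ratio statistic has an exponential tail. The constants do not depend on the sample size, the coefficients or the length of the memory. A periodic mean and initial values enter through one explicit quantity. When that quantity is polynomial in the sample size $n$, a penalty of order $\log n$ prevents spurious breaks uniformly over all such models. In autoregressions with bounded parameters, the same criterion detects and dates a sufficiently large break if one of the two regimes is not explosive. An example shows that this proviso cannot be dropped.
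\end{abstract}

\section{Introduction}
\subsection{Background}

The Ornstein--Uhlenbeck (OU) process with a periodic level, proposed by Dehling, et al.~(2010), describes series that are pulled towards a seasonal mean. Dehling, et al.~(2014) tested it for a break in the drift. Chen, et al.~(2016) estimated the date of the break by least squares and by maximum likelihood, and used a Schwarz criterion to decide whether a break exists. Related methods for other models go back to Yao (1988), Davis, et al.~(1995) and Bai and Perron (1998).

The arguments of Chen, et al.~(2016) require two facts about each stretch of data. The observed information $Q$ must be comparable with a deterministic matrix, and the likelihood gained by fitting pure noise must be small. They obtain these from the ergodic theorem, supplemented by eigenvalue conditions (their Assumptions 3 and 4). However, an analyst who doubts that the parameters are constant will seldom be sure that the process reverts to a mean. This raises the question of whether the two facts depend on the dynamics at all.

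The available answers proceed through the characteristic roots. For a fixed autoregression, Anderson (1959), Lai and Wei (1983), Chan and Wei (1988) and Nielsen (2005) treat stable, unit and explosive components by separate arguments. Mikusheva (2007) obtains uniform inference with one root near unity. Magdalinos and Petrova (2022) also cover an explosive root, in the first-order model. Breaks in non-stationary first-order models are studied by Chong (2001) and Pang, et al.~(2018).

Finite-sample bounds are known for stable autoregressions (Gonz\'alez and Rojas (2019)) and for non-explosive systems (Simchowitz, et al.~(2018), who also treat the whole scalar first-order family). Zhou and Tu (2026) sharpen such bounds to match the central limit theorem. Faradonbeh, et al.~(2018) and Sarkar and Rakhlin (2019) admit explosive roots in vector systems. Their constants involve the Jordan structure of the system, and so they give no uniformity when roots coalesce or when the number of roots grows.

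This paper makes three contributions. Firstly, we prove that the information matrix of any $p$ causal filters of a single Gaussian noise satisfies
\begin{equation}\label{main}
\E\det Q\ \ge\ \det\E Q ,
\end{equation}
and we extend this to subsamples, periodic regressors and non-Gaussian errors (Propositions \ref{p:det} and \ref{p:window}). No roots appear in the statement or the proof.

Secondly, we deduce the two facts above for every scalar linear feedback model with log-concave sub-Gaussian errors, and show that least squares attains the Cram\'er--Rao scale (Propositions \ref{p:master} and \ref{p:ls}). For a centred process started from rest, the full-sample bounds depend only on the number of parameters and the error law. They contain no logarithm of the sample size. To our knowledge this is new even for autoregressions of order two.

Thirdly, we give a logarithmic penalty that prevents spurious breaks in all these models (Proposition \ref{p:null}). For autoregressions with bounded parameters and at most one explosive regime, we also bound the error in dating a genuine break (Proposition \ref{p:alt}).

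Inequality \eqref{main} comes from an identity of Borchardt (1857). Peres and Vir\'ag (2005) used that identity to find the law of the zeros of a Gaussian power series, and the same Cauchy matrices occur here. Matrices with $\E\det=\det\E$ were studied for independent designs by Derezi\'nski, et al.~(2019). Our other main tools are the Carbery--Wright inequality and the method of mixtures.

\subsection{Motivating examples}
\subsubsection{Commodity prices}
Chen, et al.~(2016) fit the OU model to daily oil and gold prices. With time step $\Delta$ and horizon $T$, the discretised model is a first-order autoregression with a periodic input and a coefficient close to one. During a sustained rise, such as that of gold before 2011, one would not wish to assume that the coefficient is below one. Their simulations favour a penalty proportional to $\log(T/\Delta)$ over one proportional to $\log T$. We show that $\log(T/\Delta)$ is the correct order when nothing is assumed about mean reversion.

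\subsubsection{Long lags and delays}
The daily model $X_t=a_1X_{t-1}+a_2X_{t-252}+\eps_t$ has two parameters and $252$ roots. Models with daily, weekly and monthly averages as regressors (Corsi (2009)) are similar. Their continuous-time counterparts are delay equations, which have infinitely many roots. For two coefficients and one delay, Gushchin and K\"uchler (1999) distinguish eleven asymptotic cases; Benke and Pap (2017) treat a general delay measure with one coefficient. Our bounds count parameters and ignore the number of roots.

\medskip
Section 2 sets out the model. Section 3 recalls three known results and states the information inequality. Section 4 treats the drift parameters, and Section 5 treats the existence and location of a break. Section 6 gives examples that mark the limits of the results, and Section 7 concludes. The longer proofs are in the appendices.

\section{Description of the change-point problem}

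We observe real numbers $X_1,\dots,X_n$. The pre-sample values $X_t$, $t\le0$, are known constants, finitely many of them non-zero. Given known kernels $h_k\in\R^p$ and $h^0_k\in\R$, put
\[
Z_t=\sum_{k\ge1}h_kX_{t-k},\qquad Y_t=X_t-\sum_{k\ge1}h_k^0X_{t-k}.
\]
The model without a break is
\begin{equation}\label{model}
Y_t=\varphi_t'\mu+Z_t'a+\eps_t,\qquad 1\le t\le n .
\end{equation}
Here $\varphi_t\in\R^q$ is known and has integer period $v$. We allow $q=0$, and then take $v=1$. No condition is placed on the kernels or on $a\in\R^p$. In the model with a break at $\tau$, the parameter is $(\mu^{(1)},a^{(1)})$ for $t\le\tau$ and $(\mu^{(2)},a^{(2)})$ for $t>\tau$.

The \emph{AR($p$) model} is the case $Y_t=X_t$, $Z_t=(X_{t-1},\dots,X_{t-p})'$. After rescaling, the discretised OU process of Chen, et al.~(2016) is the AR($1$) model with $n=T/\Delta$. As in their theory, the noise scale is treated as known.

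\begin{asm}\label{a:noise}
The errors $\eps_t$ are independent, with mean zero, variances at least one and log-concave densities. For some $\nu\ge1$, $\E e^{y\eps_t}\le e^{\nu^2y^2/2}$ for all $t$ and all real $y$.
\end{asm}

Standard normal errors have $\nu=1$. Normal errors with time-varying variances in $[1,\nu^2]$ also qualify. Under Assumption \ref{a:noise} each density is bounded by one (Lov\'asz and Vempala (2007), Lemma 5.5).

Solving \eqref{model} recursively gives
\begin{equation}\label{filter}
Z_t=\bar z_t+\sum_{k=1}^{t-1}\psi_k\eps_{t-k}
\end{equation}
with deterministic $\bar z_t,\psi_k\in\R^p$. Define
\[
\Gamma_s=\sum_{k=1}^{s-1}(s-k)\psi_k\psi_k',\qquad
\kappa_s=\inf\Big\{\kappa\ge0:\ \sum_{t=1}^s\bar z_t\bar z_t'\preceq\kappa\Gamma_s\Big\}\in[0,\infty].
\]
Thus $\kappa_s$ compares the deterministic part of the regressors with their random part. Suppose that $\mu$ and the pre-sample values vanish. Then $\kappa_s=0$, and for standard normal errors $\Gamma_s$ is the Fisher information for $a$ in the first $s$ observations.

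\section{Earlier results and new results on the information matrix}

\noindent{\bf Notation:} We write $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $C$ denotes an absolute constant, not always the same, unless stated otherwise. Put $\ell=2\max(p,v)$.

A \emph{window} is an integer interval $J=(r,s]\subset(0,n]$, and its length is $L=s-r$. Let $\Phi_J$ and $Z_J$ have rows $\varphi_t'$ and $Z_t'$, $t\in J$. Let $\Pi_J$ and $P_J$ be the orthogonal projections onto the column spaces of $\Phi_J$ and $(\Phi_J,Z_J)$. Set
\[
Q_J=Z_J'(I-\Pi_J)Z_J,\qquad \Lambda_J=\|P_J\eps_J\|^2,\qquad SSE(J)=\|(I-P_J)Y_J\|^2 .
\]
If $J$ contains no break, then $SSE(J)=\|\eps_J\|^2-\Lambda_J$. In that case $\Lambda_J$ is twice the Gaussian log-likelihood ratio of the fitted parameter to the true one.

\subsection{Three known results}

\noindent{\bf Borchardt's identity} (Borchardt (1857)). For $x_b,y_c\in(-1,1)$, $1\le b,c\le p$,
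\begin{equation}\label{borchardt}
\det\Big[\frac1{1-x_by_c}\Big]\,\per\Big[\frac1{1-x_by_c}\Big]=\det\Big[\frac1{(1-x_by_c)^2}\Big],
\end{equation}
where $\per$ denotes the permanent.

\medskip
\noindent{\bf Small values of polynomials} (Carbery and Wright (2001), Theorem 8). Let $F\ge0$ be a polynomial of degree at most $d$ in a log-concave random vector, with $\E F>0$. Then
\begin{equation}\label{cw}
\PP(F\le y\,\E F)\le Cd\,y^{1/d},\qquad y>0 .
\end{equation}

\noindent{\bf The method of mixtures} (de la Pe\~na, et al.~(2004); Abbasi-Yadkori, et al.~(2011)). Let Assumption \ref{a:noise} hold. Let $U$ be a matrix with $d$ columns whose row $t$ is determined by the errors before time $t$. For fixed $V\succ0$, $\gamma\ge1$ and $x>0$,
\begin{equation}\label{mix}
\PP\Big(V\preceq U'U\preceq\gamma V,\ \ \eps'U(U'U)^{-1}U'\eps>2\nu^2\{2x+d\log(1+\gamma)\}\Big)\le e^{-x}.
\end{equation}
To obtain this form, integrate $\E\exp(\theta'U'\eps/\nu-\|U\theta\|^2/2)\le1$ over $\theta\sim N(0,V^{-1})$. The result is
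\[
\E\Big[\det(I+V^{-1}U'U)^{-1/2}\exp\big\{\eps'U(U'U+V)^{-1}U'\eps/(2\nu^2)\big\}\Big]\le1 .
\]
Now apply Markov's inequality, using $U'U+V\preceq2U'U$ on the event in question.

\subsection{New results for arbitrary dynamics}

Inequality \eqref{mix} is useful only when a suitable $V$ is known. The next two propositions will supply one. They hold for all sequences $\bar z_t$ and $\psi_k$ in \eqref{filter}.

\begin{prn}\label{p:det}
If the errors are independent standard normal, then for all $n$ and $p$,
\[
\E\det\sum_{t=1}^nZ_tZ_t'\ \ge\ \det\Gamma_n .
\]
When $\bar z_t\equiv0$, this is \eqref{main}. If $\bar z_t\equiv0$ and the errors are independent standard complex normal, then $\E\det\sum_{t=1}^nZ_tZ_t^*=\det\Gamma_n$.
\end{prn}

\begin{prn}\label{p:window}
Under Assumption \ref{a:noise}, every window $J=(r,s]$ of length $L\ge\ell$ satisfies
\[
\E\det Q_J\ \ge\ (2ps/L)^{-Cp^2}\det\Gamma_s .
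\]
\end{prn}

Both are proved in Appendix A. It is essential that there is only one noise sequence. For two independent autoregressions with the same explosive root, the normalised information matrix is singular in the limit (Anderson (1959); Phillips and Magdalinos (2013)).

The following bounds control $\kappa_s$ in the main cases of interest.

\begin{prn}\label{p:kappa}
Let $D=\sum_{t=1}^n(\varphi_t'\mu)^2$. If the pre-sample values vanish, then $\kappa_s\le D$. In the AR($p$) model with any pre-sample values,
\[
\kappa_s\le2D+2p(1+\|a\|_1)^{2p+2}\|Z_1\|^2\qquad\text{for }s>p .
\]
\end{prn}

\begin{proof}
With zero pre-sample values, $\bar z_t=\sum_{k<t}\psi_k\varphi_{t-k}'\mu$. Hence $(u'\bar z_t)^2\le D\sum_{k<t}(u'\psi_k)^2$ for every $u$. Summing over $t\le s$ gives the first claim.

In the AR($p$) model, let $G$ be the companion matrix. Then $\psi_k=G^{k-1}e_1$, and $\bar z_t$ has the extra term $G^{t-1}Z_1$. The matrix $(\psi_1,\dots,\psi_p)$ is triangular Toeplitz, and its inverse has diagonals $1,-a_1,\dots,-a_{p-1}$. So $Z_1=\sum_{j\le p}c_j\psi_j$ with $\|c\|\le(1+\|a\|_1)\|Z_1\|$. Writing $S_k=\sum_{j\le k}(u'\psi_j)^2$, we get
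\[
\sum_{t\le s}(u'G^{t-1}Z_1)^2\le p\|c\|^2S_{s+p-1}.
\]
For $k>p$ we have $\psi_k=\sum_ja_j\psi_{k-j}$, so that $S_k\le(1+\|a\|^2)S_{k-1}$. Apply this $p$ times and use $S_{s-1}\le u'\Gamma_su$.
\end{proof}

\section{Estimation of the drift parameters}

There is no break in this section. Our central estimate replaces both the ergodic theorem and the eigenvalue assumptions.

\begin{prn}\label{p:master}
Let Assumption \ref{a:noise} hold. Let $J=(r,s]$ have length $L\ge\ell$, and suppose that $\kappa_s<\infty$. For $x\ge1$ put
\[
\lambda=p\big\{x+\log(\nu^2+\kappa_s)+p\log(2ps/L)\big\}.
\]
Then, with probability at least $1-e^{-x}$,
\[
e^{-C\lambda}\,\Gamma_s\preceq Q_J\preceq e^{C\lambda}\,\Gamma_s
\qquad\text{and}\qquad
\Lambda_J\le C\nu^2(p+q)\lambda .
\]
\end{prn}

For example, take standard normal errors, $q=0$ and zero pre-sample values. The full-sample likelihood-ratio statistic then exceeds $Cp^2\{x+p\log(2p)\}$ with probability at most $e^{-x}$. This holds for every $n\ge2p$, every $a$ and every choice of kernels.

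Let $\hat a$ be the least-squares estimator of $a$ from the full sample.

\begin{prn}\label{p:ls}
Suppose that $n\ge\ell$, that $\Gamma_n$ is invertible and that $\kappa_n\le\kappa<\infty$. Let $0<\delta<1/e$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a:noise} there is a constant $C_1$, depending only on $p,q,\nu,\kappa$, such that with probability at least $1-\delta$,
\begin{equation}\label{cr}
\|\Gamma_n^{1/2}(\hat a-a)\|\le C_1\,\delta^{-p}\log^{p/2}(1/\delta).
\end{equation}
\item[(ii)] Suppose instead that the errors are i.i.d.\ with mean zero, variance one and an almost everywhere continuous density. Then, with probability at least $1-\delta$, both $\|\Gamma_n^{1/2}(\hat a-a)\|$ and $\Lambda_{(0,n]}$ are bounded by a constant depending only on $\delta,p,q,\kappa$ and that density.
\item[(iii)] Let the errors be standard normal and let $w\ne0$. There is a second value of $a$ such that, at one of the two values, any given estimator of $w'a$ has error at least $\frac12\{w'\Gamma_n^{-1}w/(1+\kappa)\}^{1/2}$ with probability at least $1/4$.
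\end{enumerate}
\end{prn}

By (i), the error of $w'\hat a$ is at most a constant times $(w'\Gamma_n^{-1}w)^{1/2}$ for all $w$ simultaneously. By (iii), this order cannot be improved. Since the constants do not involve $n$, the bound passes to continuous time.

\begin{cor}\label{c:delay}
Let $\eta_1,\dots,\eta_p$ be finite signed measures on $[0,T]$. Let $X_t=0$ for $t\le0$, and
\[
dX_t=Z_t'a\,dt+dW_t,\qquad Z_t=\Big(\int X_{t-u}\,\eta_j(du)\Big)_{j\le p},\qquad 0<t\le T,
\]
where $W$ is a standard Brownian motion. If $\Gamma=\E\int_0^TZ_tZ_t'\,dt$ is invertible, then with probability at least $1-\delta$ the maximum likelihood estimator satisfies \eqref{cr}, with $\Gamma$ in place of $\Gamma_n$ and with $C_1$ depending only on $p$.
\end{cor}

The proofs are in Appendix B.

\begin{rem}
Subtracting a fixed linear function of $\varphi_t$ from $Z_t$ does not change $Q_J$, $\Lambda_J$ or $\hat a$. In the upper bounds, $\kappa_s$ may therefore be computed after such a subtraction. For example, let $X_t$ be a periodic sequence plus an AR($p$) process started from rest, and let $\varphi_t$ consist of seasonal dummies. Then one may take $\kappa_s=0$.
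\end{rem}

\begin{rem}
Proposition \ref{p:master} uses only \eqref{filter}, so the fitted model need not be correct. If $Y=f+\eps$, then
\[
\|P_JY_J-f_J\|^2=\|(I-P_J)f_J\|^2+\Lambda_J .
\]
The proposition thus bounds the excess in-sample error of an autoregression fitted to an arbitrary causal linear process started from rest.
\end{rem}

\section{Existence and location of a change point}

We use an informational criterion of the kind considered by Chen, et al.~(2016):
\[
\IC(m)=\min\sum_{j=0}^mSSE(J_j)+m\beta .
\]
The minimum is over partitions of $(0,n]$ into $m+1$ windows of length at least $\ell$. Assume that $n\ge2\ell$.

\begin{prn}\label{p:null}
Suppose that there is no break, that Assumption \ref{a:noise} holds and that $\kappa_s\le\kappa$ for $\ell\le s\le n$. If
\[
\beta\ge C\nu^2p^2(p+q)\log\{n(\nu^2+\kappa)\},
\]
then with probability at least $1-1/n$ we have $\IC(m)>\IC(0)$ for every $m\ge1$.
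\end{prn}

\begin{proof}
Apply Proposition \ref{p:master} with $x=3\log n$ to each of the fewer than $n^2$ admissible windows. Since $2ps/L\le n$, we have $\lambda\le4p^2\log\{n(\nu^2+\kappa)\}$. Hence $\max_J\Lambda_J<\beta/2$ with probability at least $1-1/n$. On this event,
\[
\IC(m)-\IC(0)\ge m\beta-(m+1)\max_J\Lambda_J>0 .\qedhere
\]
\end{proof}

By Proposition \ref{p:kappa}, a process started from rest with a bounded periodic input has $\kappa=O(n)$. A single penalty of order $\log n$ then serves for all coefficients and all kernels.

We now suppose that there is one break, with $\ell\le\tau\le n-\ell$. Put $SSE_t=SSE((0,t])+SSE((t,n])$, and let $\hat\tau$ minimise $SSE_t$ over $\ell\le t\le n-\ell$. Let $\mathcal E(t)$ be the value of $SSE_t$ when the response $Y$ is replaced by the true drift $f=Y-\eps$ and the regressors are unchanged. It measures the misfit caused by placing the break at $t$. The value $t=n$ corresponds to fitting no break.

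\begin{asm}\label{a:alt}
The model is AR($p$). The quantities $\|a^{(j)}\|$, $|\varphi_t'\mu^{(j)}|$ and $\|Z_1\|$ are at most $A$. At least one of the two companion matrices has spectral radius at most one.
\end{asm}

The other regime may have unit and explosive roots of any multiplicities.

\begin{prn}\label{p:alt}
Under Assumptions \ref{a:noise} and \ref{a:alt} there is a constant $C_2$, depending only on $p,q,v,\nu,A$, with the following property. If $\beta\ge C_2\log n$, then with probability at least $1-C_2/n$:
\begin{enumerate}
\item[(i)] $\mathcal E(\hat\tau)\le C_2\log n$, and $\IC(1)<\IC(0)$ whenever $\mathcal E(n)\ge3\beta$;
\item[(ii)] if $d=\|a^{(1)}-a^{(2)}\|$ satisfies $d^2\min(\tau,n-\tau)\ge C_2\beta$, then $\IC(1)<\IC(0)$ and
\[
|\hat\tau-\tau|\le C_2\,d^{-2}\log n .
\]
\end{enumerate}
\end{prn}

The proof is in Appendix C.

\section{Analytical demonstrations}

In the four examples below, the errors are standard normal, $q=0$ and the pre-sample values vanish.

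\subsection{The power of $\delta$ in \eqref{cr} is sharp}
Take $n=2p$, $Y_t=X_t$, $a=0$ and $Z_t=(X_{t-p},\dots,X_{t-2p+1})'$. The non-zero rows of the design form a lower triangular Toeplitz matrix with first column $(\eps_1,\dots,\eps_p)'$. Thus $\det Q=\eps_1^{2p}$, whose mean is $(2p-1)!!$, while $\Gamma_n=\mathrm{diag}(p,\dots,1)$ has determinant $p!$. For complex errors $\E|\eps_1|^{2p}=p!$, in agreement with Proposition \ref{p:det}.

Consider the event that $|\eps_1|\le\delta$ and $\eps_2,\dots,\eps_p\in[1,2]$. Its probability is of order $\delta$. On it, the lower left entry of the inverse matrix is $\eps_1^{-p}\{(-\eps_2)^{p-1}+O(\delta)\}$. The responses $\eps_{p+1},\dots,\eps_{2p}$ are independent of the matrix. Hence $|\hat a_p|$ is at least of order $\delta^{-p}$ with probability at least of order $\delta$.

\subsection{The chi-squared tail does not survive}
A chi-squared variable has tail $e^{-y/2+o(y)}$. For $p\ge2$, no uniform bound on the likelihood ratio can match this.

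\begin{prn}\label{p:tail}
Suppose that $\PP(\Lambda_{(0,n]}>y)\le Be^{-cy}$ for all $y>0$, all $n\ge2p$ and all $a$ in the AR($p$) model. Then $c\le1/(2p)$.
\end{prn}

\begin{proof}
Fix $\rho>1$ and take $1-\sum_ja_jz^j=(1-\rho z)^p$. Write $\eps(z)=\sum_{t\le n}\eps_tz^{t-1}$. Every polynomial $b$ of degree at most $p$ with $b(0)=1$ defines a fit. Its residuals are the first $n$ coefficients of $b(z)\eps(z)(1-\rho z)^{-p}$.

Suppose that $\eps(z_0)=0$ for a real $z_0$ such that $\omega=1-\rho z_0$ satisfies $|\omega|\le\rho^{-n/p}n^{-2}$. Choose
\[
b(z)=\frac{1-z_0z}{1-z/z_0}\cdot\frac{(1-\rho z)^p-\omega^p}{1-\omega^p}.
\]
This is a polynomial of the required kind. The residual series is
\[
\frac{(1-z_0z)\eps(z)}{1-z/z_0}\cdot\frac{1-\omega^p(1-\rho z)^{-p}}{1-\omega^p}.
\]
The first factor is a polynomial with coefficient norm $|z_0|\,\|\eps\|$, by Parseval's identity. Multiplication by $\omega^p(1-\rho z)^{-p}$ modulo $z^n$ has norm at most $|\omega|^pn^p\rho^n\le n^{-p}$. Therefore $\Lambda_{(0,n]}\ge(1-\rho^{-2}-o(1))\|\eps\|^2$.

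Such a zero exists if $\eps(\cdot)$ has opposite signs at the endpoints $z_\pm$ of the permitted interval. This event is independent of $\|\eps\|$. Its probability is $1/\pi$ times the angle between $(z_-^k)_{k<n}$ and $(z_+^k)_{k<n}$. These vectors have bounded norms, and their first $2\times2$ minor is $z_+-z_-$. The probability is thus at least $\rho^{-n/p-o(n)}$. It follows that $c(1-\rho^{-2})\le(\log\rho)/p$. Let $\rho\downarrow1$.
\end{proof}

\subsection{A penalty of order $\log n$ is necessary}
In the AR($1$) model, fix $n$ and let $a\to\infty$. Then $X_t\sim a^{t-1}\eps_1$, so $\Lambda_{(r,s]}\to\eps_s^2$ almost surely for $s\ge2$. Consequently
\[
\IC(0)-\IC(1)\longrightarrow\max_{2\le t\le n-2}\eps_t^2-\beta .
\]
If $\beta\le c\log n$ with $c<2$, the supremum over $a$ of the probability of a spurious break tends to one. This applies in particular to the penalty $\log n$ for each additional drift parameter.

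\subsection{A break that least squares does not see}
The next example shows that the spectral condition in Assumption \ref{a:alt} cannot simply be deleted.

\begin{prn}\label{p:hidden}
In the AR($2$) model let $a^{(1)}=(5/2,-1)'$, $a^{(2)}=(4,-4)'$ and $\tau=\lfloor3n/4\rfloor$. With probability tending to one, $\IC(1)>\IC(0)$ for every $\beta\ge C\log n$.
\end{prn}

Here the roots change from $\{2,1/2\}$ to $\{2,2\}$. The proof, in Appendix C, exhibits one autoregression that fits the whole sample. Its residual variance falls from $1$ to $1/4$ at the break, so the change in drift appears as a change in variance.

\section{Conclusion}

In a linear model driven by one noise sequence, the non-degeneracy of the observed information follows from the convolution structure alone. Under the stated conditions on the errors and on $\kappa_s$, this gives optimal-order estimation and a valid logarithmic break penalty without mean reversion.

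Three limitations remain. The constants are not sharp: the best uniform tail exponent of the Gaussian likelihood ratio lies between $1/(Cp^2)$ and $1/(2p)$, and we have not determined it. The penalty is established as an order of magnitude and is not calibrated for numerical use. Finally, the results on power and dating cover a single break in an autoregression, whereas the results without a break cover arbitrary kernels.

\appendix
\section{Proofs of Propositions \ref{p:det} and \ref{p:window}}

\subsection{Preliminaries}

For a real polynomial $F(\xi)=\sum_\alpha c_\alpha\xi^\alpha$ of degree at most $p$, put
\[
[F]^2=\sum_{|\alpha|=p}\alpha!\,c_\alpha^2 .
\]
Only the terms of degree $p$ contribute. Bounds of the following type are familiar; see Glazer and Mikulincer (2022).

\begin{lem}\label{l:top}
Let the $\xi_j$ be independent. If they are standard normal, then $\E F^2\ge[F]^2$. If they have finite moments of all orders and densities bounded by one, then $\E F^2\ge(32p^3)^{-p}[F]^2$.
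\end{lem}

\begin{proof}
Expand $F$ in products of the monic orthogonal polynomials of the $\xi_j$. For $|\alpha|=p$, the product indexed by $\alpha$ has coefficient $c_\alpha$. Hence
\[
\E F^2\ge\sum_{|\alpha|=p}c_\alpha^2\prod_j\gamma_{j,\alpha_j},
\]
where $\gamma_{j,k}$ is the second moment of the monic orthogonal polynomial of degree $k$ for $\xi_j$. In the normal case $\gamma_{j,k}=k!$.

In the second case let $1\le k\le p$. With probability at least $1/2$, $\xi_j$ is at distance at least $1/(4k)$ from all $k$ roots. So $\gamma_{j,k}\ge\frac12(4k)^{-2k}\ge k!\,(32p^3)^{-k}$.
\end{proof}

Let $\mathcal D$ be the Hilbert space of real sequences on $\N=\{0,1,\dots\}$ with inner product
\[
\langle g,\tilde g\rangle=\sum_{k\ge0}(k+1)g(k)\tilde g(k).
\]
For $g_1,\dots,g_p\in\mathcal D$ and $i,j\in\N^p$, define
\[
H_g(i,j)=\frac1{p!}\sum_{\pi}\det\big[g_c(i_b+j_{\pi(b)})\big]_{b,c},\qquad
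\Sigma_L(g)=\sum_{i\in[0,L)^p}\ \sum_{j\in\N^p}H_g(i,j)^2 ,
\]
where $\pi$ runs over the permutations of $\{1,\dots,p\}$. The array $H_g$ is antisymmetric in $i$, symmetric in $j$, and linear in each $g_c$.

Suppose that the $g_c$ have finite support. Consider the matrix whose entry in row $k\ge0$ and column $c$ is $\sum_{l\ge0}g_c(k+l)\xi_l$. By linearity of the determinant in each row, its minor on rows $i_1,\dots,i_p$ is
\[
D_i(\xi)=\sum_{j\in\N^p}H_g(i,j)\,\xi_{j_1}\cdots\xi_{j_p}.
\]
The monomial $\xi^\alpha$ arises from $p!/\alpha!$ values of $j$. Thus $[D_i]^2=p!\sum_jH_g(i,j)^2$, and
\begin{equation}\label{minors}
\sum_{0\le i_1<\dots<i_p<L}[D_i]^2=\Sigma_L(g).
\end{equation}

\begin{lem}\label{l:identity}
For all $g_1,\dots,g_p\in\mathcal D$, we have $\Sigma_\infty(g)=\det[\langle g_b,g_c\rangle]$.
\end{lem}

\begin{proof}
We prove the polarised identity
\begin{equation}\label{polar}
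\sum_{i,j}H_g(i,j)H_{\tilde g}(i,j)=\det[\langle g_b,\tilde g_c\rangle].
\end{equation}
Since $\sum_{k,l\ge0}g_c(k+l)^2=\|g_c\|_{\mathcal D}^2$, the triangle inequality gives $\|H_g\|_{\ell^2}\le p!\prod_c\|g_c\|_{\mathcal D}$. Both sides of \eqref{polar} are therefore continuous and linear in each of the $2p$ sequences.

The geometric sequences $(x^k)_{k\ge0}$, $-1<x<1$, span a dense subspace of $\mathcal D$. Indeed, if $g$ is orthogonal to all of them, the power series $\sum(k+1)g(k)x^k$ vanishes identically. So it suffices to take $g_c(k)=x_c^k$ and $\tilde g_c(k)=y_c^k$. In that case
\begin{equation}\label{geom}
H_g(i,j)=\frac1{p!}\det[x_c^{i_b}]\,\per[x_c^{j_b}].
\end{equation}
Let $\mathcal C=[(1-x_by_c)^{-1}]$. Expanding over permutations and summing the geometric series gives
\[
\sum_i\det[x_c^{i_b}]\det[y_c^{i_b}]=p!\det\mathcal C,\qquad
\sum_j\per[x_c^{j_b}]\per[y_c^{j_b}]=p!\per\mathcal C .
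\]
The left side of \eqref{polar} is thus $\det\mathcal C\,\per\mathcal C$. The right side is $\det[(1-x_by_c)^{-2}]$. They agree by \eqref{borchardt}.
\end{proof}

The next lemma shows that an initial block of rows carries a definite share of the total.

\begin{lem}\label{l:rows}
Let $K$ and $M$ be positive integers, and let the $g_c$ be supported in $[0,MK)$. Then
\[
\Sigma_\infty(g)\le(2M)^{2p^2}\,\Sigma_{pK}(g).
\]
\end{lem}

\begin{proof}
For $0\le l<M$, write the remainder of $w^l$ modulo $\prod_{c\le p}(w-y_c)$ as $\sum_{l'<p}\varrho_{ll'}(y)w^{l'}$. Each $\varrho_{ll'}$ is a symmetric polynomial in $y_1,\dots,y_p$. By Newton's interpolation formula, the remainder equals
\[
\sum_{k=0}^{p-1}\mathsf h_{l-k}(y_1,\dots,y_{k+1})\prod_{c\le k}(w-y_c).
\]
Here $\mathsf h_{l-k}$ is the complete homogeneous symmetric polynomial, a sum of $\binom lk$ monomials. For complex $y_c$ with $|y_c|\le1$, it follows that
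\[
\sum_{l'}|\varrho_{ll'}(y)|\le\sum_{k<p}\binom lk2^k\le(1+2l)^{p-1}\le(2M)^{p-1}.
\]

Define an $MK\times pK$ matrix of symmetric polynomials in $x=(x_1,\dots,x_p)$ by
\[
R_{lK+k,\ l'K+k'}(x)=\mathbf 1_{\{k=k'\}}\,\varrho_{ll'}(x_1^K,\dots,x_p^K),\qquad 0\le k,k'<K .
\]
It has two properties. First, $\|R(x)\|\le(2M)^p$ when all $|x_c|\le1$. Second, $x_c^k=\sum_{k'<pK}R_{kk'}(x)x_c^{k'}$ for every $c$ and every $k<MK$.

Let $\mathsf S_b$ act on functions of $j\in\N^p$ by $(\mathsf S_bF)(j)=F(j+e_b)$. We claim that, for $i\in[0,MK)^p$ and arbitrary sequences $g_c$,
\begin{equation}\label{extrap}
H_g(i,\cdot)=\sum_{i'\in[0,pK)^p}\ \prod_{b=1}^pR_{i_bi'_b}(\mathsf S_1,\dots,\mathsf S_p)\,H_g(i',\cdot).
\end{equation}
For geometric sequences, use \eqref{geom}. A symmetric polynomial in the shifts multiplies $\per[x_c^{j_b}]$ by its value at $x$. The claim then follows from the second property of $R$ and the linearity of the determinant in each row. In general, for fixed $i$ and $j$, both sides of \eqref{extrap} are linear in each $g_c$ and involve finitely many of its values. Those values can be matched by a linear combination of geometric sequences. This proves \eqref{extrap}.

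Now extend each $H_g(i',\cdot)$ by zero to $\mathbb Z^p$. The right side of \eqref{extrap} is the restriction to $\N^p$ of a convolution with matrix symbol $R(x)^{\otimes p}$. By Plancherel's theorem, this convolution has norm at most $(2M)^{p^2}$. Hence $\Sigma_{MK}(g)\le(2M)^{2p^2}\Sigma_{pK}(g)$. The support condition gives $\Sigma_{MK}(g)=\Sigma_\infty(g)$.
\end{proof}

\subsection{Proofs of the two propositions}

Fix $s$ and put $\xi_l=\eps_{l+1}$. Let $g(k)=\psi_{s-1-k}$ for $0\le k\le s-2$, and $g(k)=0$ for larger $k$. Denote the coordinates of $g$ by $g_1,\dots,g_p$. Then
\begin{equation}\label{hankel}
Z_{s-k}=\bar z_{s-k}+\sum_{l\ge0}g(k+l)\xi_l\quad(0\le k<s),\qquad [\langle g_b,g_c\rangle]=\Gamma_s .
\end{equation}
The deterministic terms do not affect the part of degree $p$ of any $p\times p$ minor.

\begin{proof}[Proof of Proposition \ref{p:det}]
Take $s=n$. By the Cauchy--Binet formula, $\det\sum_tZ_tZ_t'$ is the sum of the squared $p\times p$ minors of the design. By Lemma \ref{l:top} and \eqref{minors}, its mean is at least $\Sigma_n(g)=\Sigma_\infty(g)$. This equals $\det\Gamma_n$ by Lemma \ref{l:identity}.

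In the complex case with $\bar z_t\equiv0$, the minors are homogeneous. The monomials $\xi^\alpha$ are orthogonal, with $\E|\xi^\alpha|^2=\alpha!$. Hence $\E|D_i|^2=[D_i]^2$, and equality holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:window}]
Let $N=v\lfloor L/(2v)\rfloor$ and $K=\lfloor L/(2p)\rfloor$. Since $L\ge\ell$, we have $L/4\le N\le L/2$, $K\ge L/(4p)$ and $pK\le L-N$.

For a vector $y$ indexed by $J$, put $(\nabla y)_k=y_{s-k}-y_{s-k-N}$ for $0\le k<pK$. This map has norm at most $2$ and annihilates $v$-periodic vectors. Therefore $(\nabla Z_J)'(\nabla Z_J)\preceq4Q_J$.

The matrix $\nabla Z_J$ has the form \eqref{hankel}, with $g$ replaced by $\tilde g=g-g(\cdot+N)$. Conversely,
\[
g=\sum_{0\le l<\lceil s/N\rceil}\tilde g(\cdot+lN),
\]
and each shift in this sum is a contraction of $\mathcal D$. The Gram matrix of $\tilde g$ thus dominates $(5s/L)^{-2}\Gamma_s$.

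Let $\tilde D_i$ range over the $p\times p$ minors of $\nabla Z_J$. Apply \eqref{minors} and Lemmas \ref{l:identity} and \ref{l:rows} to $\tilde g$, with $M=\lceil s/K\rceil\le5ps/L$. We obtain
\begin{equation}\label{summary}
\det Q_J\ge4^{-p}\sum_i\tilde D_i^2,\qquad
\sum_i[\tilde D_i]^2\ge(10ps/L)^{-2p^2}(5s/L)^{-2p}\det\Gamma_s .
\end{equation}
Lemma \ref{l:top} completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{p:master} and \ref{p:ls} and Corollary \ref{c:delay}}

\begin{proof}[Proof of Proposition \ref{p:master}]
If $\Gamma_su=0$, then $u'Z_t=0$ for all $t\le s$, because $\kappa_s<\infty$. We may discard these directions, which only decreases $p$. If none remain, the result follows directly from \eqref{mix}. After a linear change of coordinates, we may thus assume that $\Gamma_s=I$.

\emph{Upper bound.} Each entry $\zeta_{tc}$ of $Z_t-\bar z_t$ is sub-Gaussian with variance proxy $\nu^2w_{tc}$, where $w_{tc}=\sum_{k<t}\psi_{k,c}^2$. These weights sum to at most $p$ over $t\in J$ and $c\le p$. For $w_{tc}>0$ we have $\E\exp\{\zeta_{tc}^2/(4\nu^2w_{tc})\}\le\sqrt2$. Jensen's inequality gives $\E\exp\{\sum\zeta_{tc}^2/(4\nu^2p)\}\le\sqrt2$. So, except with probability $e^{-x}/3$,
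\[
\tr Q_J\le\tr Z_J'Z_J\le\Theta:=2p\kappa_s+8\nu^2p(x+2).
\]

\emph{Lower bound.} The variable $\det Q_J$ is a non-negative polynomial of degree at most $2p$ in the errors. By \eqref{cw} and Proposition \ref{p:window}, except with probability $e^{-x}/3$,
\[
\det Q_J\ge e^{-2px}(2ps/L)^{-Cp^2}.
\]
When both bounds hold, the smallest eigenvalue of $Q_J$ is at least
\begin{equation}\label{eigen}
e^{-2px}(2ps/L)^{-Cp^2}\Theta^{-(p-1)} .
\end{equation}
Since $p\log\Theta\le C\lambda$, this proves the assertion about $Q_J$.

\emph{The likelihood ratio.} Let the columns of $\Phi$ be an orthonormal basis of the column space of $\Phi_J$. Put $U=(\Phi,Z_J)$. For $\theta=(\alpha',u')'$, the two bounds give
\[
\|U\theta\|^2\ge u'Q_Ju\ge e^{-C\lambda}\|u\|^2,\qquad
\|\alpha\|\le\|U\theta\|+\Theta^{1/2}\|u\|,\qquad
\|U\theta\|\le\|\alpha\|+\Theta^{1/2}\|u\| .
\]
Hence $e^{-C\lambda}I\preceq U'U\preceq e^{C\lambda}I$. Apply \eqref{mix} with $V=e^{-C\lambda}I$, $\gamma=e^{2C\lambda}$ and $x+\log3$ in place of $x$. This gives $\Lambda_J\le C\nu^2(p+q)\lambda$, with a further failure probability of at most $e^{-x}/3$.
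\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ls}]
Take $J=(0,n]$. In (i) and (ii), normalise so that $\Gamma_n=I$. The normal equations give
\begin{equation}\label{normal}
(\hat a-a)'Q_J(\hat a-a)=\|(P_J-\Pi_J)\eps\|^2\le\Lambda_J .
\end{equation}

(i) Take $x=\log(1/\delta)$ in the preceding proof. Up to constants depending on $p,q,\nu,\kappa$, the statistic $\Lambda_J$ is at most $x$, and \eqref{eigen} is at least $\delta^{2p}x^{-(p-1)}$. Now use \eqref{normal}.

(ii) Fix $\eta>0$. On each dyadic interval of length $\varsigma$, replace the error density by its infimum. As $\varsigma\downarrow0$, these step functions increase to the density almost everywhere. Choose $\varsigma$ so that the step function has mass at least $1-\eta$.

Each error can now be generated by first drawing an independent label. With probability at least $1-\eta$ the label is a dyadic interval, and the error is uniform on that interval. Otherwise we call the error exceptional. Condition on all labels and on the values of the exceptional errors. The remaining errors, divided by $\varsigma$, are independent and uniform on intervals of length one.

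Regard the minors $\tilde D_i$ in \eqref{summary} as polynomials in the remaining errors. Their terms of degree $p$ are exactly the original terms of degree $p$ that contain no exceptional variable. Each original term is lost with probability at most $p\eta$. By Markov's inequality, at least half of $\sum_i[\tilde D_i]^2$ is retained with probability at least $1-2p\eta$. On that event, apply Lemma \ref{l:top} and \eqref{cw} conditionally. This gives
\[
\PP(\det Q_J\le y)\le2p\eta+C_p\,y^{1/(2p)}/\varsigma ,
\]
where $C_p$ depends only on $p$. Choosing first $\eta$ and then $y$ shows that $1/\det Q_J$ is uniformly bounded in probability.

With $U$ as in the preceding proof,
\[
\E\|U'\eps\|^2=\E\tr U'U\le q+p(1+\kappa).
\]
The deterministic inequalities of that proof now show that $Q_J^{-1}$ and $(U'U)^{-1}$ are uniformly bounded in probability. So is $\Lambda_J=\eps'U(U'U)^{-1}U'\eps$, and so is $\hat a-a$ by \eqref{normal}.

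(iii) Put $\omega=\{w'\Gamma_n^{-1}w/(1+\kappa)\}^{1/2}$ and $u=\Gamma_n^{-1}w/\{(1+\kappa)\omega\}$. Then $w'u=\omega$. The Kullback--Leibler divergence between the laws at $a$ and $a+u$ is
\[
\tfrac12\sum_t\E_a(Z_t'u)^2\le\tfrac12(1+\kappa)\,u'\Gamma_nu=\tfrac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two probabilities of an error of at least $\omega/2$ therefore sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:delay}]
Variation of constants gives $Z_t=\int_0^t\psi(t-u)\,dW_u$ for a bounded measurable function $\psi$. The estimation error is $Q^{-1}S$, where $Q=\int_0^TZ_tZ_t'\,dt$ and $S=\int_0^TZ_t\,dW_t$.

Suppose first that $\psi$ is continuous. In \eqref{filter} take
\[
\Delta=T/n,\qquad\bar z_t=0,\qquad\psi_k=\Delta\,\psi(k\Delta),\qquad\eps_t=\Delta^{-1/2}(W_{t\Delta}-W_{(t-1)\Delta}).
\]
By the It\^o isometry, $(\sum Z_tZ_t',\sum Z_t\eps_t,\Gamma_n)$ converges in probability to $(Q,S,\Gamma)$. For general $\psi$, approximate in $L^2$ by continuous functions and take a diagonal sequence.

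The proof of Proposition \ref{p:ls}(i) uses only \eqref{filter}. With probability at least $1-\delta$, it gives both \eqref{cr} and a positive lower bound on the normalised information matrix, with constants depending only on $p$ and $\delta$. Together these define a closed condition on the normalised information and score. The portmanteau theorem transfers it to the limit.
\end{proof}

\section{Proofs of Propositions \ref{p:alt} and \ref{p:hidden}}

In this appendix, $c$ and $C$ may depend on $p,q,v,\nu,A$. Call a window \emph{pure} if it lies within one regime.

\begin{proof}[Proof of Proposition \ref{p:alt}]
\emph{Step 1: two preliminary bounds.} We show that there is $L_0=C\log n\ge\ell$ such that, with probability at least $1-C/n$,
\begin{align}
\|\eps_J\|^2&\le C(L+\log n)&&\text{for every window }J,\label{short}\\
Q_J&\succeq cL\,I&&\text{for every pure window with }L\ge L_0.\label{excite}
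\end{align}
The first bound follows from $\E\exp\{\|\eps_J\|^2/(4\nu^2)\}\le2^{L/2}$ and a union bound.

For the second we filter the regressors, in the spirit of Lai and Wei (1983). Let $J=(r,s]$ be pure, with coefficient $a$. Put $y_t=\varphi_t'\alpha+Z_t'u$ and $E_t=(\eps_{t-1},\dots,\eps_{t-p})'$. On $(r+p,s]$, the sequence $y_t-\sum_ja_jy_{t-j}$ equals $E_t'u$ plus a $v$-periodic sequence. Let $E$ have rows $E_t'$ on this range, and let $\Pi$ project onto all $v$-periodic vectors there. Minimising over $\alpha$ gives
\[
(1+\|a\|_1)^2\,Q_J\succeq E'E-E'\Pi E .
\]
The mean of $E'E$ dominates $(L-p)I$. For $L\ge\log n$, the Hanson--Wright inequality (Rudelson and Vershynin (2013)) puts each entry within $C\sqrt{L\log n}$ of its mean, except with probability $Cn^{-3}$. Since $\Pi$ is fixed and has rank at most $v$, the sub-Gaussian bound gives $\|\Pi E\|^2\le C\log n$, except with probability $Cn^{-3}$. A union bound proves \eqref{excite}.

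\emph{Step 2: with probability at least $1-C/n$, every pure window has $\Lambda_J\le w:=C\log n$.} For $L<L_0$ this follows from \eqref{short}. For longer windows in the first regime, Proposition \ref{p:kappa} gives $\kappa_s\le Cn$, and we apply Proposition \ref{p:master} with $x=3\log n$.

For the second regime, condition on the data up to $\tau$ and restart the clock. By the Schur decomposition, a bounded companion matrix $G$ of spectral radius at most one satisfies $\|G^k\|\le Ck^{p-1}$ for $k\ge1$.

Suppose that the first regime has spectral radius at most one. Then $\|Z_{\tau+1}\|\le n^C$ on the event \eqref{short}. So the restarted process has $\kappa_s\le n^C$, and Proposition \ref{p:master} applies again.

Suppose instead that the second regime has spectral radius at most one. Let $U=(\Phi,Z_J)$ be as in Appendix B, and let $\bar U$ be its conditional mean. For $\theta=(\alpha',u')'$, the bounds \eqref{short} and \eqref{excite} give
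\[
\|(U-\bar U)\theta\|\le n^C\|u\|,\qquad \|U\theta\|^2\ge c\|u\|^2 .
\]
The matrix $V_0=\bar U'\bar U+\mathrm{diag}(0,I_p)$ is positive definite and is fixed under the conditioning. The two inequalities show that $n^{-C}V_0\preceq U'U\preceq n^CV_0$. Now apply \eqref{mix} with $x=3\log n$. A union bound completes this step.

\emph{Step 3: proof of (i).} Let $\mathcal S_t$ be the space of fitted vectors with a split at $t$. Let $\mathcal S$ be the space with splits at both $t$ and $\tau$, and let $P$ project onto it. Then $f\in\mathcal S$ and $\mathcal S_t\subset\mathcal S$. The two splits create at most three windows, all pure, so $\|P\eps\|^2\le3w$. Hence
\[
SSE_t=\|\eps\|^2-\|P\eps\|^2+\mathrm{dist}^2(f+P\eps,\mathcal S_t)\ge\|\eps\|^2+\tfrac12\mathcal E(t)-6w .
\]
Also $SSE_{\hat\tau}\le SSE_\tau\le\|\eps\|^2$. Taking $t=\hat\tau$ gives $\mathcal E(\hat\tau)\le12w$. Taking $t=n$ gives
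\[
\IC(0)-\IC(1)\ge\tfrac12\mathcal E(n)-6w-\beta .
\]
This proves (i) once $C_2\log n>12w$.

\emph{Step 4: proof of (ii).} Put $k(t)=\min(|t-\tau|,\tau,n-\tau)$. A fit split at $t\ne\tau$ uses a common coefficient on two pure windows, one from each regime, each of length at least $k(t)$. If $k(t)\ge L_0$, then \eqref{excite} gives
\[
\mathcal E(t)\ge c\,k(t)\min_a\big(\|a-a^{(1)}\|^2+\|a-a^{(2)}\|^2\big)=\tfrac12c\,k(t)d^2 .
\]
Recall that $d\le2A$. For large $C_2$, the hypothesis of (ii) therefore gives $k(n)\ge L_0$ and $\mathcal E(n)\ge3\beta$. It also gives
\[
k(\hat\tau)\le\max\{L_0,\,24w/(cd^2)\}\le Cd^{-2}\log n<\min(\tau,n-\tau).
\]
Hence $k(\hat\tau)=|\hat\tau-\tau|$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:hidden}]
Put $V_t=X_t-2X_{t-1}$. Then $V_t=V_{t-1}/2+\eps_t$ for $t\le\tau$, and $V_t=2V_{t-1}+\eps_t$ for $t>\tau$. Extend the errors beyond $n$ and define
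\[
F_t=-\sum_{k\ge1}2^{-k}\eps_{t+k},\qquad \eta_t=F_t-F_{t-1}/2,\qquad\zeta=V_\tau-F_\tau .
\]
The Gaussian sequence $F$ has autocovariances $2^{-|k|}/3$. So the $\eta_t$ are independent $N(0,1/4)$ variables, and $\eta_t$ is independent of $F_{t-1}$. Moreover $\zeta=O_p(1)$, and $V_t=\zeta2^{t-\tau}+F_t$ for $t\ge\tau$.

We have $X_t=2^t\sum_{k\le t}2^{-k}V_k$. The variable $2^{-\tau}X_\tau$ has a non-degenerate normal limit, and $\sum_{t\le\tau}X_t^2/X_\tau^2=O_p(1)$. Uniformly in $\tau\le t\le n$,
\begin{equation}\label{close}
X_t/X_\tau=2^{t-\tau}\{1+O_p(n2^{-\tau})\}=2^{t-\tau}+O_p(n2^{-n/2}).
\end{equation}

Consider the fit without a break whose residuals are
\[
e_t=V_t-V_{t-1}/2-\frac{3\zeta}{2X_\tau}X_{t-1}.
\]
Let $\tilde\eps_t=\eps_t$ for $t\le\tau$, and $\tilde\eps_t=\eta_t$ for $t>\tau$. The estimates above give $\|e-\tilde\eps\|=O_p(1)$.

We claim that $\|P_J\tilde\eps_J\|^2\le C\log n$ for all pure windows, with probability tending to one. In the first regime this was shown in Step 2 above, without the spectral condition. In the second regime, windows with $L<L_0$ are handled as in \eqref{short}.

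For a longer window in the second regime, let $x_J$ be the unit vector proportional to $(2^t)_{t\in J}$, and let $y_J=(F_{t-1})_{t\in J}$. The columns of $Z_J$ span the same space as $(X_{t-1})_{t\in J}$ and $(V_{t-1}-\zeta X_{t-1}/X_\tau)_{t\in J}$. By \eqref{close}, these are exponentially close to $x_J$ (after normalisation) and to $y_J$. Gaussian tail bounds and the Hanson--Wright inequality give, simultaneously for all these windows,
\[
\|y_J\|^2\ge cL,\qquad |x_J'y_J|+|x_J'\eta_J|\le C\sqrt{\log n},\qquad |y_J'\eta_J|\le C\sqrt{L\log n},
\]
with probability tending to one. If $L_0$ is a large multiple of $\log n$, the cosine of the angle between $x_J$ and $y_J$ is at most $1/2$ in absolute value. The claim follows.

Finally, let $P_t$ project onto the fits with a split at $t$. The vector $Y-e$ is such a fit for every $t$. Hence, with probability tending to one and uniformly in $t$,
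\[
SSE_n-SSE_t\le\|P_te\|^2\le2\|P_t\tilde\eps\|^2+2\|e-\tilde\eps\|^2\le C\log n .
\]
The last step splits the sample into at most three pure windows.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbasi-Yadkori, Y., P\'al, D., Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24.
\item Anderson, T.W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30, 676--687.
\item Bai, J., Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.
\item Benke, J.M., Pap, G. (2017). One-parameter statistical model for linear stochastic differential equation with time delay. \emph{Statistics} 51, 510--531.
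\item Borchardt, C.W. (1857). Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function. \emph{J. Reine Angew. Math.} 53, 193--198.
\item Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Chan, N.H., Wei, C.Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16, 367--401.
\item Chen, F., Mamon, R., Nkurunziza, S. (2016). Determination of a structural break in a mean-reverting process. arXiv:1610.03153.
\item Chong, T.T.L. (2001). Structural change in AR(1) models. \emph{Econometric Theory} 17, 87--155.
\item Corsi, F. (2009). A simple approximate long-memory model of realized volatility. \emph{J. Financ. Econom.} 7, 174--196.
\item Davis, R.A., Huang, D., Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. \emph{Ann. Statist.} 23, 282--304.
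\item Dehling, H., Franke, B., Kott, T. (2010). Drift estimation for a periodic mean reversion process. \emph{Stat. Inference Stoch. Process.} 13, 175--192.
\item Dehling, H., Franke, B., Kott, T., Kulperger, R. (2014). Change point testing for the drift parameters of a periodic mean reversion process. \emph{Stat. Inference Stoch. Process.} 17, 1--18.
\item de la Pe\~na, V.H., Klass, M.J., Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 1902--1933.
\item Derezi\'nski, M., Liang, F., Mahoney, M.W. (2019). Exact expressions for double descent and implicit regularization via surrogate random design. arXiv:1912.04533.
\item Faradonbeh, M.K.S., Tewari, A., Michailidis, G. (2018). Finite time identification in unstable linear systems. \emph{Automatica} 96, 342--353.
\item Glazer, I., Mikulincer, D. (2022). Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. \emph{J. Funct. Anal.} 283.
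\item Gonz\'alez, R.A., Rojas, C.R. (2019). A finite-sample deviation bound for stable autoregressive processes. arXiv:1912.08103.
\item Gushchin, A.A., K\"uchler, U. (1999). Asymptotic inference for a linear stochastic differential equation with time delay. \emph{Bernoulli} 5, 1059--1098.
\item Lai, T.L., Wei, C.Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.} 13, 1--23.
\item Lov\'asz, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Magdalinos, T., Petrova, K. (2022). Uniform and distribution-free inference with general autoregressive processes. Working paper.
\item Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75, 1411--1452.
\item Nielsen, B. (2005). Strong consistency results for least squares estimators in general vector autoregressions with deterministic terms. \emph{Econometric Theory} 21, 534--561.
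\item Pang, T., Chong, T.T.L., Zhang, D., Liang, Y. (2018). Structural change in nonstationary AR(1) models. \emph{Econometric Theory} 34, 985--1017.
\item Peres, Y., Vir\'ag, B. (2005). Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process. \emph{Acta Math.} 194, 1--35.
\item Phillips, P.C.B., Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29, 808--837.
\item Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\item Sarkar, T., Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. \emph{Proc. 36th Int. Conf. Machine Learning}.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M.I., Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. 31st Conf. Learning Theory}.
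\item Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statist. Probab. Lett.} 6, 181--189.
\item Zhou, Y., Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
\end{list}}

\end{document}
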